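# Random Limit Dynamics and Almost Sure Convergence of Two Time-Scale Stochastic Approximation Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*— Two time-scale stochastic approximation is studied without assuming that the fast ODE has a single stable equilibrium. The limit law of the iterates is identified, in any dimension and for all power-law step sizes, through the folds and subcritical Hopf points at which the tracked equilibrium is lost. This limit need not be deterministic, even when the step sizes are square summable. It is a piecewise deterministic Markov process. At a Hopf point, the probability of jumping to a given equilibrium is the Lebesgue density of its basin at that point, whatever the noise distribution and the step-size exponents. As a consequence, almost sure convergence is obtained from an accessibility condition, in place of a global Lyapunov function. The results cover additive, exogenous and controlled Markov noise. An example shows that the randomness persists under perturbation and can force convergence when no Lyapunov function exists.**

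***Index Terms*— Two time-scale stochastic approximation, almost sure convergence, multiple equilibria, Hopf bifurcation, piecewise deterministic Markov processes, controlled Markov chains.**

## I. Introduction

This paper determines the limit dynamics of two time-scale stochastic approximation algorithms whose fast recursion has several stable equilibria. In the classical theory [6], [17], the fast ODE has one globally stable equilibrium $\psi(x)$ for each value $x$ of the slow variable. The slow iterates then follow a single ODE, and a Lyapunov function for that ODE gives convergence. Tadić [17] sought the weakest stability conditions under which this conclusion holds. His condition on the slow ODE is very general, but global stability of the fast ODE is retained. This excludes, for instance, inner optimization problems and inner games with several locally stable solutions. Without it, the slow iterates are known to follow a differential inclusion built from all invariant measures of the fast ODE [7]. Which measures the algorithm selects is left open there.

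Here the selection is determined when the fast iterates move between stable equilibria. They track one equilibrium until it disappears or loses stability, and then they jump. At a fold, the destination is unique. At a subcritical Hopf point, it is random, and its law depends only on the fast vector field. Thus the algorithm can keep making random choices of macroscopic size, although its accumulated noise tends to zero. This changes the stability conditions needed for convergence: the target need only be reachable along *some* path of the limit process.

Section II treats additive noise, and Section III non-additive noise. Section IV gives the example. The proofs are in Section V.

## II. Algorithms with Additive State-Dependent Noise

Consider the recursions

$$x_{n+1}=x_n+\alpha_{n+1}\big(f(x_n,y_n)+u_{n+1}\big),\tag{1}$$

$$y_{n+1}=y_n+\beta_{n+1}\big(g(x_n,y_n)+v_{n+1}\big).\tag{2}$$

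Here $x_n\in R^p$, $y_n\in R^q$, and all processes are adapted to a filtration $\{\mathcal F_n\}$. Put $s_n=(x_n,y_n)$. The *slow time* is $t_n=\sum_{i<n}\alpha_i$, and the *fast time* is $\tau_n=\sum_{i<n}\beta_i$. The *frozen ODE* at $x$ is $dy/d\tau=g(x,y)$. A *sink* is an equilibrium of this ODE at which $\nabla_yg$ is Hurwitz.

A sequence $\{e_n\}$ is called *decomposable* if it has a representation with adapted terms

$$e_{n+1}=e_{1,n+1}+e_{2,n+1}+e_{3,n+1}-e_{3,n}$$

and, for each $R$, there is a constant $C_R$ such that on $\{\|s_n\|\le R\}$,

$$E(e_{1,n+1}|\mathcal F_n)=0,\qquad \|e_{1,n+1}\|+\beta_{n+1}^{-1}\|e_{2,n+1}\|+\|e_{3,n}\|+\|e_{3,n+1}\|\le C_R .$$

The assumptions are as follows.

**A1:** $\alpha_n=n^{-a}$ and $\beta_n=n^{-b}$, where $0<b<a\le1$.

**A2:** $f$ and $g$ are infinitely differentiable.

**A3:** $\{u_n\}$ and $\{v_n\}$ are decomposable.

**A4:** There is a continuous, positive definite matrix function $\Sigma$ such that $\{v_{1,n+1}v_{1,n+1}^T-\Sigma(s_n)\}$ is decomposable.

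A1 allows any polynomial separation of the time scales; constant gains can be absorbed into the drifts and the noise. A3 is a bounded version of condition B2 of [17]. A4 says that the fast noise has a non-degenerate asymptotic covariance. None of these is a stability condition.

To define the limit process, let

$$S=\{(x,y): y \text{ is a sink of the frozen ODE at } x\}.$$

Locally, $S$ is a graph $y=\psi(x)$, and it carries the *reduced flow* $dx/dt=f(x,\psi(x))$. Suppose that a reduced trajectory tends in finite time to $(x^*,y^*)\notin S$. An *outgoing orbit* is a non-constant orbit of the frozen ODE at $x^*$ which tends to $y^*$ as $\tau\to-\infty$. The point $(x^*,y^*)$ is a *regular exit* in either of the following cases (see [11] for the local bifurcation theory).

**Fold.**

1. $\nabla_yg$ has a simple zero eigenvalue, and its other eigenvalues have negative real parts. The left and right null vectors satisfy $e_L^T\nabla_y^2g[e_R,e_R]\ne0$ and $e_L^T\nabla_xg\neq0$. The closure of $S$ is then locally the graph of a continuous $\psi$ over a closed half-neighborhood $D$ of $x^*$.
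2. No solution of $dx/dt=f(x,\psi(x))$ starting at $x^*$ stays in $D$ for a positive time.
3. The unique outgoing orbit converges to a sink $y'$.

In this case, put $\kappa(y')=1$.

**Hopf point.**

1. $\nabla_yg$ has simple eigenvalues $\pm i\omega_*$ with $\omega_*>0$, and its other eigenvalues have negative real parts. The first Lyapunov coefficient is positive. The outgoing orbits then fill a two-dimensional surface.
2. The continuation $\lambda(x)$ of $i\omega_*$ satisfies $\nabla \mathrm{Re}\,\lambda(x^*)\cdot f(x^*,y^*)>0$.
3. Almost every point of the surface, with respect to area, lies in the basin of some sink.

In this case, for each sink $y'$ of the frozen ODE at $x^*$, put

$$\kappa(y')=\lim_{r\to0}\frac{\mathrm{vol}\{y:\ \|y-y^*\|\le r,\ y\text{ is in the basin of }y'\}}{\mathrm{vol}\{y:\ \|y-y^*\|\le r\}}.\tag{3}$$

Folds and Hopf points are the only ways in which a sink is lost in a generic one-parameter family. The second fold condition holds whenever $e_L^T\nabla_xg\,f\neq0$, but it also allows tangential arrivals, such as those at folded nodes.

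The *limit process* follows the reduced flow. At a regular exit, it jumps to $(x^*,y')$ with probability $\kappa(y')$. It is stopped if it leaves $S$ in any other way or if its jumps accumulate.

An *itinerary* is a path $Z=(X,Y):[0,T]\to S$ of this process with finitely many jumps, each of positive probability and none at time $T$. Its probability $P(Z)$ is the product of its jump probabilities. A state is *accessible* from $s$ if it ends an itinerary starting at $s$. The algorithm *$h$-follows $Z$ from $n$* if, for all $k\geq n$ with $t=t_k-t_n\le T$,

- $\|x_k-X(t)\|\le h$, and
- $\|y_k-Y(t)\|\le h$, unless $t$ is within $h$ of a jump time.

The following theorem is the main result.

**Theorem 1:** Let A1–A4 hold.

(i) At a regular Hopf exit, the limits (3) exist and sum to one. Moreover, $\kappa(y')>0$ if and only if some outgoing orbit converges to $y'$.

(ii) Let $Z$ be an itinerary starting at $s$, and let $h>0$. There exist $r>0$ and $n_0$ such that, for $n\ge n_0$,

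$$P(\text{the algorithm } h\text{-follows } Z\text{ from } n\mid\mathcal F_n)\ge P(Z)-h\quad\text{w.p.1 on }\{\|s_n-s\|\le r\}.$$

Two distinct itineraries cannot both be $h$-followed when $h$ is small. Hence, if the itineraries from $s$ on $[0,T]$ have total probability one, the bounds in (ii) are asymptotically exact. The algorithm then converges in distribution to the limit process, whose law does not involve $a$, $b$ or the noise.

Let $L$ be the set of limit points of $\{s_n\}$. Let $E_*\subset S$ be a compact invariant set which is locally asymptotically stable for the reduced flow.

**Theorem 2:** Let A1–A4 hold. Then, w.p.1:

(i) $L$ contains every state accessible from a point of $L\cap S$.

(ii) If a point of the basin of $E_*$ is accessible from a point of $L\cap S$, then $d(s_n,E_*)\to0$.

Call $x$ *simple* if its frozen ODE has the following properties. It has finitely many equilibria and periodic orbits, all hyperbolic, with no cycle of connecting orbits among them. Every bounded forward orbit converges to one of them. No periodic orbit is attracting.

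**Theorem 3:** Let A1–A4 hold, and suppose that the basin of $E_*$ is accessible from every state in $S$. Then $d(s_n,E_*)\to0$ w.p.1 on the event that $\{s_n\}$ is bounded and $\{x_n\}$ has a simple limit point.

The proofs are given in Section V.

In the setting of [6], [17], there is one branch and there are no jumps. The results of [7], [19] allow more general fast dynamics, but give differential inclusions, which assign no probabilities to their solutions. In [1], a fast gradient diffusion is given enough noise to equilibrate between its wells, which does not happen under A1.

Several ingredients have precedents outside stochastic approximation. Without noise, escape from a Hopf point of an analytic system can be delayed for a slow time of order one [13]. Suppression of this delay by noise is studied in [5]. That the outcome of a subcritical bifurcation can be indeterminate was observed in [18], and [8] gives scaling arguments for a slowly swept saddle-node. Random averaging limits are known at separatrix crossings of nearly Hamiltonian systems [9], [14], and for fast Markov processes with several invariant measures [10]. The contribution here is the exit law (3), its independence of the noise and the step sizes, and the resulting theorems for (1), (2).

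The theorems do not describe motion along attracting cycles or chaotic attractors. In particular, the limit process is stopped at a supercritical Hopf point.

## III. Algorithms with Non-Additive Noise

Consider now

$$x_{n+1}=x_n+\alpha_{n+1}F(s_n,\xi_{n+1}),\qquad y_{n+1}=y_n+\beta_{n+1}G(s_n,\xi_{n+1}),\tag{4}$$

under one of the following assumptions.

**B1:** The $\xi_n$ are i.i.d. and independent of $s_0$. The functions $F,G$ are bounded for bounded $s$, uniformly in $\xi$. Their means $f,g$ are smooth, and the covariance $\Sigma(s)$ of $G(s,\xi_1)$ is continuous and positive definite.

**B2:** $\{\xi_n\}$ is a controlled Markov chain on a finite set, with irreducible transition matrices $\Pi(s)$. The functions $F,G,\Pi$ are smooth in $s$, and $f,g$ are the stationary means of $F,G$. The asymptotic covariance $\Sigma(s)$ of $G(s,\cdot)$ under $\Pi(s)$ is positive definite.

**Theorem 4:** Under A1 and either B1 or B2, the conclusions of Theorems 1–3 hold for (4).

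*Proof:* Under B1, the sequences in A3 and A4 are martingale differences. Under B2, we use the Poisson equation, as in [4]. Let $\tilde G$ be a smooth solution of $\tilde G-\Pi\tilde G=G-g$, and put

$$v_{1,n+1}=\tilde G(s_n,\xi_{n+1})-\Pi\tilde G(s_n,\xi_n),\qquad v_{3,n}=-\Pi\tilde G(s_n,\xi_n).$$

The remainder is $O(\|s_{n+1}-s_n\|)=O(\beta_{n+1})$. The slow noise is treated in the same way.

The conditional covariance of $v_{1,n+1}$ is a smooth function $Q(s_n,\xi_n)$ with stationary mean $\Sigma$. Solve $\tilde Q-\Pi\tilde Q=Q-\Sigma$. Then A4 holds with $e_{3,n}=-\tilde Q(s_n,\xi_n)$. ∎

## IV. Convergence without a Lyapunov Function

Let $p=1$ and $q=2$, and write $y=re^{i\theta}$. Fix positive numbers $\pi_1,\dots,\pi_J$ with sum one, where $J\ge2$. Let $U$ be a Morse function on the circle whose maxima divide it into arcs of lengths $2\pi\pi_j$. Let $\theta_j$ be the minimum in the $j$-th arc.

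Choose smooth bounded functions $\chi_0,\chi_1\geq0$ which are positive exactly for $r<1/2$ and $r>1/2$, respectively, with $\chi_0=1$ near zero. Put

$$g(x,y)=y\left(\frac{x+r^2-r^4}{1+r^4}+i\chi_0(r)-i\chi_1(r)U'(\theta)\right),\qquad f(x,y)=\phi(y)-x .$$

Here $\phi$ is smooth and bounded, $\phi(0)=1$, and $\phi=-1$ on the circle $r=1/2$. On the half-lines $\{r^2\ge1/2,\ U'(\theta)=0\}$, let $\phi=-1/8$ if $\theta=\theta_1$, and $\phi=-1$ otherwise.

The set $S$ consists of the central branch $\{x<0,\ y=0\}$ and the $J$ outer branches

$$x>-\tfrac14,\qquad r^2=\tfrac12\big(1+\sqrt{1+4x}\big),\qquad\theta=\theta_j .$$

Let $s_*$ be the point of the first outer branch with $x=-1/8$.

**Theorem 5:** For this pair $(f,g)$:

(i) The limit process jumps from the central branch to the $j$-th outer branch with probability $\pi_j$. It then converges to $s_*$ if $j=1$, and returns to the central branch otherwise.

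(ii) Under A1, A3 and A4, with uniformly bounded noise, $s_n\to s_*$ w.p.1.

(iii) The transitions in (i) persist, each with positive probability, under all smooth perturbations of $(f,g)$ which are sufficiently $C^5$-small on the ball of radius $3$.

The limit process has a closed loop of probability $1-\pi_1$. So no function can decrease strictly along the reduced flow away from $s_*$ without increasing at some jump. Convergence occurs because each round gives a new chance of reaching $s_*$.

*Proof:* (i) On the central branch, $dx/dt=1-x$, so the subcritical Hopf point $(0,0)$ is reached transversally. The frozen ODE commutes with rotations in the disc $r\le1/2$. Hence a fraction $\pi_j$ of each small circle leaves this disc through the $j$-th arc, and then converges to $e^{i\theta_j}$.

On the first outer branch, $dx/dt=-1/8-x$. On the others, $dx/dt=-1-x$, which leads transversally to a fold at $x=-1/4$. Its outgoing orbit converges to the origin.

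(ii) The $x_n$ are bounded because they are averages of bounded quantities. For bounded $x$, the field $g$ grows linearly and $y\cdot g\le-\|y\|^2/2$ for large $y$. So the $y_n$ are bounded too.

Every $x\notin\{-1/4,-3/16,0\}$ is simple. By Theorem 3, and since $x_{n+1}-x_n\to0$, either $s_n\to s_*$ or $x_n$ tends to one of these three values. In the second case, the limit set of $\{y_n\}$ is internally chain transitive for the corresponding frozen ODE [2]. It is therefore an isolated equilibrium or a subset of the circle $r=1/2$. Then $\phi(y_n)$, and hence $x_n$, tends to $1$, $-1$ or $-1/8$. This is a contradiction.

(iii) Non-degenerate transversal folds and Hopf points persist, as do the sinks and $s_*$. Convergence of the outgoing orbit of a fold to a sink is an open condition. The outgoing orbits of the Hopf point still enter a thin annulus about $r=1$, where the frozen flow is structurally stable. All but finitely many of them converge to sinks, and each sink attracts some of them. Theorem 1(i) completes the proof. ∎

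## V. Proofs

### A. Preliminaries

We start the algorithm at an index $n\to\infty$, conditioned on an arbitrary $\mathcal F_n$-event of positive probability. We observe it for a bounded slow time, so that $n\le k\le Cn$, and stop it on leaving a large ball. "With high probability" (w.h.p.) means with probability tending to one. The positive constants $c,C$ may change from line to line.

Put $\beta=\beta_n$, $\varepsilon_k=k^{b-a}$ and $\varsigma_k=k^{a-1}$. On the range considered, $\beta_k\asymp\beta$ and $\varepsilon_k\asymp\varepsilon_n$. We write $\varepsilon$ for the latter in estimates.

Replace $x_k$ by $x_k-\alpha_ku_{3,k}$ and $y_k$ by $y_k-\beta_kv_{3,k}$. This changes the iterates by $O(\beta)$ and removes the telescoping noise. To make the mean dynamics autonomous, put

$$\hat x=(x,\varepsilon,\varsigma),\qquad w=(\hat x,y),\qquad \hat f=\big(f,\ (b-a)\varepsilon\varsigma,\ (a-1)\varsigma^2\big).$$

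Then

$$\begin{aligned}\hat x_{k+1}&=\hat x_k+\alpha_k\big(\hat f(w_k)+(u_{1,k+1},0,0)+O(\beta)\big),\\ y_{k+1}&=y_k+\beta_k\big(g(s_k)+v_{1,k+1}+O(\beta)\big).\end{aligned}\tag{5}$$

This is a perturbed Euler scheme for the smooth field $V=(\varepsilon\hat f,g)$.

For any uniformly bounded martingale difference sequence $\{e_k\}$, Azuma's inequality and a union bound give, with probability $1-O(n^{-2})$,

$$\Big\|\sum_{i=j}^{k-1}\beta_ie_{i+1}\Big\|\le\sqrt{\beta(\tau_k-\tau_j)}\,\log n\qquad\text{for all } n\le j\le k\le Cn.\tag{6}$$

We use (6) for finitely many sequences at a time.

**Lemma 1:** Suppose that (6) holds for the noise in (5).

(i) On fast time intervals of bounded length, $y_k$ is within $o(1)$ of a solution of the frozen ODE.

(ii) Suppose that $y_j$ is sufficiently close to a sink $\psi(x_j)$. As long as the reduced trajectory from $(x_j,\psi(x_j))$ stays in a given compact subset of $S$, $x_k$ follows it up to $o(1)$, and

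$$\|y_k-\psi(x_k)\|\le Ce^{-c(\tau_k-\tau_j)}\|y_j-\psi(x_j)\|+o(1).$$

*Proof:* This is the local form of the argument of [6]. Part (i) follows from Gronwall's inequality. Near a compact subset of $S$, the frozen flow halves the distance to $\psi(x)$ in a fixed fast time, during which $x$ moves by $o(1)$. Iterating (i) gives the displayed bound. Gronwall's inequality in slow time then gives the statement about $x_k$. ∎

**Lemma 2:** Let $\rho\ge0$ be a $C^3$ function near a compact set $K\subset\{\varepsilon=0\}$, with $\rho=0$ and $\nabla_y^2\rho\ne0$ on $K$. Then $K$ has a neighborhood $\mathcal U$ with the following property. Let $\beta^{1/3}\le m\le1$, and let $j\le j'$ be stopping times such that

$$w_k\in\mathcal U,\qquad (\nabla\rho\cdot V)(w_k)\ge m\rho(w_k)-o(\beta),\qquad j\le k<j'.$$

Then $E(\tau_{j'}-\tau_j|\mathcal F_j)\le Cm^{-1}\log n$.

*Proof:* Since $\rho\geq0$, we have $\|\nabla\rho\|^2\le C\rho$ near $K$. On $K$, the Hessian of $\rho$ is positive semidefinite and $\mathrm{tr}(\Sigma\nabla_y^2\rho)>0$.

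Let $\Psi=\log(\rho+\rho_0)$, where $\rho_0=R\beta/m$ and $R$ is a large constant. Its derivatives of order $i\le3$ are $O(\rho_0^{-i/2})$. Expand $\Psi(w_{k+1})$ to second order. By A4 and summation by parts, $v_{1,k+1}v_{1,k+1}^T$ may be replaced by $\Sigma(s_k)$ in the expected sum of the increments. This replacement and the Taylor remainders cost $O(1)$ in total, plus

$$O\big(\beta\rho_0^{-1/2}+\beta^2\rho_0^{-3/2}+\varepsilon\beta\rho_0^{-1}\big)=o(m)$$

per unit of fast time. For small $\mathcal U$ and large $R$, the remaining drift is at least

$$\frac{m\rho+c\beta}{\rho+\rho_0}-\frac{C\beta\rho}{(\rho+\rho_0)^2}\ge\frac{m\rho/2+c\beta}{\rho+\rho_0}\ge c'm.$$

The range of $\Psi$ has length $O(\log n)$, so optional stopping gives the claim. ∎

The next lemma adapts the non-convergence arguments of [3], [15].

**Lemma 3:** Let $\Omega$ be an unstable hyperbolic equilibrium or periodic orbit of the frozen ODE at $x$. Then $\{x\}\times\Omega$ has a neighborhood in which the iterates stay from index $n$ for a fast time $\log^3n$ with conditional probability $O(n^{-3})$.

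*Proof:* Regard $\Omega$ as an orbit of $V$ at $\hat x=(x,0,\lim\varsigma_k)$. Let $\mathcal M$ be a $C^4$ local center-stable manifold of this orbit [16], and let $\Phi$ be the flow of $V$. For large $T$, we have $d(\Phi_Tw,\mathcal M)\ge2d(w,\mathcal M)$ near the orbit. Hence

$$\rho(w)=\int_0^Td(\Phi_\tau w,\mathcal M)^2\,d\tau$$

satisfies $\nabla\rho\cdot V\ge c\rho$. The unstable directions are $y$-directions, so $\nabla_y^2\rho\neq0$ on the orbit. By Lemma 2, the iterates leave within each fast interval of length $C\log n$ with conditional probability at least $1/2$. Iterating this bound proves the lemma. ∎

These neighborhoods can be taken from a countable family, namely the finite unions of rational balls.

In the next two subsections, $s_n\to s\in S$, and the reduced trajectory from $s$ has a regular exit $(x^*,y^*)$ at time $t^*$. We prove the following.

**Lemma 4:** Let $y'$ be a sink at $x^*$, and let $h>0$. With probability at least $\kappa(y')-h-o(1)$, the iterates come within $h$ of $(x^*,y')$ after a slow time $t^*+o(1)$, staying in a fixed ball until then.

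By Lemma 1, we may take $s$ as close to the exit as we wish.

### B. Passage through a Fold

By the center manifold theorem, there is a small closed ball $K$ about $y^*$ such that, for $x$ near $x^*$, the complete frozen orbits in $K$ are:

- none, if $x\notin D$;
- the point $\psi(x)$, if $x\in\partial D$;
- the sink $\psi(x)$, an unstable hyperbolic equilibrium, and one orbit from the latter to the former, if $x\in\mathrm{int}\,D$.

We work on events of probability tending to one on which (6) holds and the long stays of Lemma 3 do not occur. By a diagonal choice, the second property holds eventually for every neighborhood in the countable family.

Suppose that, along a sequence of such realizations, $y_k$ stays in $K$ until slow time $t^*+h_1$, where $h_1>0$ is small. Pass to a uniform limit $X$ of the slow paths. By Lemma 1(i), the limits of the fast iterates at a time $t\in(t^*,t^*+h_1)$ lie on complete frozen orbits in $K$. Hence $X(t)\in D$, and the fast limit is $\psi(X(t))$ if $X(t)\in\partial D$.

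The same is true if $X(t)\in\mathrm{int}\,D$. Indeed, start at a slightly earlier time. The fast iterates approach one of the two equilibria in bounded fast time. They leave the unstable one in slow time $o(1)$, along its unstable manifold. Since they remain in $K$, they reach the sink, and then track it by Lemma 1(ii).

It follows that $dX/dt=f(X,\psi(X))$ on $[t^*,t^*+h_1]$, contrary to the second fold condition. So w.h.p. the iterates leave $K$ at slow time $t^*+o(1)$. Every limit of the exit points has its backward frozen orbit in $K$, and therefore lies on the outgoing orbit. Lemma 1(i) carries the iterates along this orbit to its sink. This proves Lemma 4 for folds.

### C. Passage through a Hopf Point

The fast iterates spiral outwards so slowly that a small radial perturbation changes the number of turns before escape. We construct a phase which labels the outgoing orbits, and show that the noise makes it uniform.

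**Normal form.** Let $\hat x^*=(x^*,0,\lim\varsigma_k)$. Fix $N\ge9$ such that $\varepsilon_n^N=o(\beta)$.

**Lemma 5:** Near $(\hat x^*,y^*)$, there are smooth coordinates $(\eta,z,\zeta)\in R^{p+2}\times\mathbb C\times R^{q-2}$ in which $V$ takes the form

$$\dot\eta=\varepsilon\big(A(\eta,|z|^2)+O(\Delta^N)\big),\quad \dot z=zB(\eta,|z|^2)+O(\Delta^N),\quad \dot\zeta=M(\eta)\zeta+O(\Delta^2).$$

Here $\Delta=|\varepsilon|+|z|+\|\zeta\|$, and $M$ is Hurwitz. The difference $\eta-\hat x$ is a smooth multiple of $\varepsilon$, and the last two components of $\eta$ are $\varepsilon,\varsigma$. At $\varepsilon=0$, the equilibria are $z=\zeta=0$, and there $A=\hat f$ and $B=\lambda(x)$.

*Proof:* Subtract the equilibrium branch from $y$. Make a further shift of order $\varepsilon$ to remove the term linear in $\varepsilon$ from the fast equation. Split the linear part into $\lambda(x)z$ and $M\zeta$, and call this linear field $V_0$.

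Expand in $(\varepsilon,z,\bar z,\zeta)$, with coefficients smooth in $(x,\varsigma)$. As a derivation, $V-V_0$ raises the degree. Adding a homogeneous polynomial $P$ to $x$ changes $\dot x$ by $V_0P$ at that degree. Adding $P$ to $z$ changes the $z$-equation by $(V_0-\lambda)P$. All other changes have higher degree.

At $x^*$, both operators are invertible on terms containing $\zeta$, since their eigenvalues there have negative real parts. On $\varepsilon^jz^k\bar z^l$, their eigenvalues are $i\omega_*(k-l)$ and $i\omega_*(k-l-1)$. So, degree by degree, we can remove all terms except $\varepsilon^j|z|^{2k}$ from $\dot x$, and all except $\varepsilon^jz|z|^{2k}$ from $\dot z$. Since $\dot x$ is divisible by $\varepsilon$, so are the changes of $x$, and this divisibility is preserved. ∎

Put

$$\rho=|z|^2,\quad \ell=\log\rho,\quad\theta=\arg z,\quad \nu=2\,\mathrm{Re}\,B,\quad\omega=\mathrm{Im}\,B,\quad\mu(\eta)=\nu(\eta,0).$$

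Subscripts $\eta,\rho,\ell$ denote partial derivatives. By the Hopf conditions, on a small neighborhood $\mathcal U$, $|\nu|$ is small and

$$\omega\ge c,\qquad \nu_\rho\ge c,\qquad \nu_\eta A\ge c,\qquad \mu_\eta A\geq c.\tag{7}$$

Use a norm for $\zeta$ adapted to $M$. Over one unit of fast time, (6) and Lemma 5 show that $\|\zeta\|-|z|$ becomes at most $e^{-c}$ times its previous value, plus $O(\varepsilon+\sqrt\beta\log n)$. After an initial fast time $\log^2n$, which we discard,

$$\|\zeta_k\|\le|z_k|+C(\varepsilon+\sqrt\beta\log n).$$

Taylor's formula now gives, while the iterates are in $\mathcal U$,

$$\begin{aligned}z_{k+1}&=z_k+\beta_k\big(z_kB_k+d_{k+1}+O(\beta+|z_k|^N)\big),\\ \eta_{k+1}&=\eta_k+\alpha_k\big(A_k+d'_{k+1}+O(\beta+|z_k|^N)\big).\end{aligned}\tag{8}$$

Here $d,d'$ are bounded martingale differences, and $d_{k+1}=\nabla_yz(w_k)v_{1,k+1}+O(\varepsilon)$. The slow time involved is short, so the iterates stay in $\mathcal U$ until $\rho$ reaches a fixed small level $\bar\rho$.

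**The phase of an outgoing orbit.** Define, modulo $2\pi$,

$$\Theta_0=\theta+H_0(\ell),\qquad H_0(\ell)=\int_\ell^{\log\bar\rho}\frac{\omega}{\nu}(\hat x^*,e^{t})\,dt .$$

Let $W$ be the local center manifold of the frozen ODE at $x^*$. It consists of $y^*$ and the initial parts of the outgoing orbits, and it contains every point whose backward orbit stays near $y^*$.

On $W$, $z$ is a coordinate, $\zeta=O(|z|^2)$ and $d|z|/d\tau\asymp|z|^3$. Along its orbits, $d\Theta_0/d|z|$ and the $\theta$-derivative of this function are $O(|z|^{N-6})$. Thus $\Theta_0$ has a limit $\vartheta$ as $|z|\to0$, with $\Theta_0=\vartheta+O(\rho)$. Moreover, $\vartheta$ is a bi-Lipschitz coordinate on the circle of outgoing orbits.

The phases of the orbits converging to a sink $y'$ form an open set. Let $\kappa_0(y')$ be its normalized length. By the third Hopf condition, $\sum_{y'}\kappa_0(y')=1$. Approximating this open set from inside by compact sets gives the following criterion.

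> **(∗)** Suppose that, for each small $\rho'$, a family of random points approaches $W\cap\{\rho=\rho'\}$ in probability. Suppose also that their values of $\Theta_0$ are w.h.p. within $C\rho'$ of asymptotically uniform variables. Then, for any $h>0$ and sufficiently small $\rho'$, these points lie in a fixed compact subset of the basin of $y'$ with probability at least $\kappa_0(y')-h-o(1)$.

*Proof of Theorem 1(i):* Let $y$ be uniform in the ball of radius $r\to0$ about $y^*$. Since $z$ is a submersion, the law of $z(y)/r$ converges in total variation to a law with a density. Also $H_0'=-\omega/\nu$, where $\nu/\rho$ is smooth and positive. Integration by parts in $|z|/r$, first for smooth densities supported away from zero, shows that all non-zero Fourier coefficients of $\Theta_0(y)$ tend to zero. So $\Theta_0(y)$ is asymptotically uniform.

W.h.p., $|z(y)|\ge r^{3/2}$. Along the frozen orbit, $\|\zeta\|\le|z|+Cre^{-c\tau}$, so

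$$d|z|/d\tau\asymp|z|^3,\qquad d\Theta_0/d\tau=O\big(|z|^{N-3}+r^{N-9/2}e^{-c\tau}\big).$$

Thus $\Theta_0$ changes by $O(\rho')+o(1)$ before $\rho=\rho'$. This takes a time tending to infinity, so the endpoint approaches $W$.

By (∗), each basin has lower density at least $\kappa_0(y')$ at $y^*$. The basins are disjoint and these numbers sum to one. Hence the densities exist and $\kappa=\kappa_0$. The positivity statement follows because the sets of phases are open. ∎

**The phase in the presence of slow drift.** From now on, use $\log\varepsilon$ in place of $\varepsilon$ as a coordinate of $\eta$. Then (8) keeps its form, and all derivatives of $\varepsilon A$ are $O(\varepsilon)$. Consider the truncated system

$$\dot\eta=\varepsilon A,\qquad\dot\ell=\nu,\qquad\dot\theta=\omega.\tag{9}$$

Let $H(\eta,\ell)$ be the angle swept by its solution until $\rho=\bar\rho$. Then $\Theta=\theta+H$ is conserved, that is,

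$$\omega+\nu H_\ell+\varepsilon H_\eta A=0.\tag{10}$$

**Lemma 6:** Fix $c_0>0$. In the region $\beta^2\le\rho\le\bar\rho$, $\nu\ge c_0(\sqrt\varepsilon+\rho)$,

$$\|\partial_\ell^i\partial_\eta^jH\|\le|\ell|^C\nu^{-1-j}\quad(1\le i+j\le2),\qquad |H_\ell|\ge|\ell|^{-C}\nu^{-1}.$$

*Proof:* Along (9), $\dot\nu=\varepsilon\nu_\eta A+\rho\nu\nu_\rho\ge c(\varepsilon+\rho\nu)$. So $\nu$ increases, and the time $T$ needed to reach $\bar\rho$ satisfies $\varepsilon T\le C\sqrt\varepsilon\,|\ell|=o(1)$. Moreover, $d(\nu^2)/d\ell\ge c\varepsilon$. With $\ell$ denoting the initial value on the right, this gives

$$\int_0^T\frac{\varepsilon}{\nu}\,d\tau=\int\frac{\varepsilon}{\nu^2}\,d\ell\le C\log|\ell|.\tag{11}$$

Use $\ell$ as time, so that $d\eta/d\ell=\varepsilon A/\nu$ and $H=\int(\omega/\nu)\,d\ell$. The first two $\eta$-derivatives of $\varepsilon A/\nu$ are $O(\varepsilon\nu^{-2})$ and $O(\varepsilon\nu^{-3})$. By (11) and Gronwall's inequality, the first two derivatives of the solution with respect to the initial $\eta$ are bounded by $|\ell|^C$ and $|\ell|^C/\nu$. This bounds $H_\eta$ and $H_{\eta\eta}$. The other upper bounds follow from (10) and its derivatives, using $\varepsilon\le C\nu^2$ and $\rho\le C\nu$.

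For the lower bound, let $(\tilde\eta,\tilde\ell,\tilde\theta)$ solve the linearization of (9) with initial value $(0,1,0)$. Put $I(\tau)=\int_0^\tau\rho\tilde\ell$. While $\tilde\ell>0$,

$$\|\tilde\eta\|\le C\varepsilon I,\qquad \tilde\ell\ge1+(c-C\varepsilon T)I,\qquad|\tilde\theta|\le CI.$$

Hence $\tilde\ell$ stays positive and $I\le C\tilde\ell$. Since $\nu$ is small,

$$-H_\ell=\big(\omega\tilde\ell/\nu-\tilde\theta\big)(T)\ge c\,(\tilde\ell/\nu)(T).$$

Finally,

$$\frac{d}{d\tau}\log\frac{\tilde\ell}{\nu}=\frac{\nu_\eta\tilde\eta}{\tilde\ell}-\frac{\varepsilon\nu_\eta A}{\nu}\ge-\frac{C\varepsilon}{\nu},$$

and (11) completes the proof. ∎

*Proof of Lemma 4 for Hopf points:* Put

$$m=\max\{\sqrt{\varepsilon_n},\beta^{1/3}\},\qquad\gamma=\tfrac15\min\{a-b,b\}.$$

Let $\delta>0$ be small compared with $\gamma$. The constants below do not depend on $\delta$. Define

$$\sigma=\inf\{k:\rho_k\nu_k^3\ge\beta n^{-\delta}\},\qquad \nu_0=\nu_\sigma,\qquad\sigma'=\inf\{k:\rho_k\ge\rho'\},$$

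where $\rho'<\bar\rho$ is small and fixed. All estimates below hold w.h.p. Martingales are stopped if an estimate already established fails.

*Step 1: The state at time $\sigma$.* We show that

$$m\le\nu_0\le n^{-\gamma},\qquad\rho_\sigma\le C\nu_0,\qquad\rho_\sigma\nu_0^3\sim\beta n^{-\delta},\qquad\mu_k\ge\mu_\sigma^+-o(\nu_0)\quad(\sigma\le k\le\sigma').\tag{12}$$

By (6)–(8), for $j\le k$,

$$c\varepsilon(\tau_k-\tau_j)-\varepsilon\le\mu_k-\mu_j\le C\varepsilon(\tau_k-\tau_j).\tag{13}$$

Let $R_k=(\rho_k+\beta/m)^{1/2}$ and $\Lambda=\sqrt{\beta/m}\,\log n$. Note that $\Lambda^2=o(m)$. Taylor's formula, (6) and (8) give

$$R_k\le R_j+\sum_{i=j}^{k-1}\beta_i\frac{(\mu_i+C\rho_i)\rho_i}{2R_i}+C\Lambda\big(1+m(\tau_k-\tau_j)\big).\tag{14}$$

Initially $R=o(1)$ and $\mu\le-c$. By (14), $R$ falls below $C_1\Lambda$ within fast time $\log^2n$, for a large constant $C_1$. While $\mu\le-m$ and $C_1\Lambda\le R\le2C_1\Lambda$, each summand in (14) is at most $-\beta_iC_1m\Lambda/8$. So $R$ cannot cross this band upwards. Consequently, $\rho\le C\Lambda^2$ and $\nu<0$ until $\mu$ first reaches $-m$. There are now two cases.

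- Suppose that $m=\sqrt{\varepsilon_n}$. By (13), $\mu$ passes from $-m$ to $2m$ in fast time $O(1/m)$. By (14) and Gronwall's inequality, $\rho\le C\Lambda^2$ throughout. Hence $\rho\nu^3\le C\beta m^2\log^2n<\beta n^{-\delta}$. Thus $\sigma$ occurs later, when $\mu\ge m$ and $\nu\ge m+c\rho$.
- Suppose that $m=\beta^{1/3}$. At time $\sigma$, we have $\mu\ge-2m$ and $\max\{\rho,\nu\}\ge(\beta n^{-\delta})^{1/4}\gg m$. Since $\nu\ge c\rho-2m$, it follows that $\nu_0\gg m$ and $\rho_\sigma\le C\nu_0$.

In both cases, (13) gives the last assertion of (12). One step changes $z$ and $\nu$ by $O(\beta)$, which is negligible compared with $|z_\sigma|$ and $\nu_0$. This gives the third assertion.

If $\mu$ reaches $2m$ before $\sigma$, then afterwards $\nabla\rho\cdot V\ge m\rho-o(\beta)$. By Lemma 2, $\sigma$ occurs within a further fast time $m^{-1}\log^2n$. Therefore $\sigma$ does occur, and $-2m\le\mu_\sigma\le Cm\log^2n$. Since also $\rho_\sigma^4\le C\beta$, we obtain $\nu_0\le n^{-\gamma}$. This proves (12).

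By (13) and Lemma 1, $\sigma$ occurs at slow time $t^*+o(1)$, and $w_\sigma\to(\hat x^*,y^*)$.

*Step 2: The phase is nearly a martingale.* As long as $\ell_k\ge\ell_\sigma-2$, (7) and (12) imply $\nu_k\ge c(\nu_0+\rho_k)$. Also, by (8),

$$\log z_{k+1}-\log z_k=\beta_k\big(B_k+d_{k+1}/z_k+O(\beta/\rho_k+\rho_k^4)\big).\tag{15}$$

Here $\beta/\rho_k\le Cn^\delta\nu_0^3=o(\nu_0)$. By (6), the martingale term summed over a fast time $T$ is at most

$$Cn^{\delta/2}\nu_0\sqrt{\nu_0T}\,\log n=o(1)(1+\nu_0T).$$

It follows that

$$\ell_k-\ell_j\ge\frac12\sum_{i=j}^{k-1}\beta_i\nu_i-1,\qquad\sigma\le j\le k\le\sigma'.$$

In particular, the restriction $\ell_k\ge\ell_\sigma-2$ is never violated. The time $\sigma'$ follows $\sigma$ within fast time $C\nu_0^{-1}\log n$, which is slow time $o(1)$. Summing the resulting exponential bounds gives

$$\sum_{k=j}^{\sigma'-1}\frac{\beta_k\nu_k}{\rho_k}\le\frac C{\rho_j},\qquad\sum_{k=\sigma}^{\sigma'-1}\beta_k\nu_k\rho_k\le C\rho'.\tag{16}$$

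Expand $\Theta$ to second order, using (8), (15) and Lemma 6. The main drift cancels by (10). With $\Gamma=(2H_\ell-i)/z$, we get

$$\Theta_{k+1}-\Theta_k=\beta_k\mathrm{Re}(\Gamma_kd_{k+1})+\alpha_kH_\eta d'_{k+1}+O\!\left(\frac{\beta_k|\ell_k|^C}{\nu_k}\Big(\frac\beta{\rho_k}+\rho_k^4\Big)\right).$$

By (12) and (16), the remainders sum to at most $n^\delta\nu_0\log^Cn+C\rho'$. The second martingale has quadratic variation at most $\beta\nu_0^{-1}\log^Cn=o(1)$. Thus

$$\Theta_{\sigma'}=\Theta_\sigma+\sum_{k=\sigma}^{\sigma'-1}\beta_k\mathrm{Re}(\Gamma_kd_{k+1})+O(\rho')+o(1).\tag{17}$$

*Step 3: The weights can be fixed at time $\sigma$.* Let a superscript $\circ$ denote values at time $\tau_k-\tau_\sigma$ on the solution of (9) starting from $(\eta_\sigma,z_\sigma)$. Put

$$\sigma_1=\inf\{k\geq\sigma:\ell_k^\circ\ge\ell_\sigma+2\delta\log n\}.$$

This index is $\mathcal F_\sigma$-measurable, and $\tau_{\sigma_1}-\tau_\sigma\le C\nu_0^{-1}\log n$. For $\sigma\le k\le\sigma_1$, consider

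$$\Xi_k=|\log z_k-\log z_k^\circ|+\|\eta_k-\eta_k^\circ\|/\nu_0.$$

We have $\nu_k^\circ\ge c(\nu_0+\rho_k^\circ)$ and $\varepsilon\le C\nu_0^2$. So, while $\Xi_k\le1$, the two drifts differ in this norm by at most $C\nu_k^\circ\Xi_k$.

On this range, $\rho_k\le Cn^{2\delta}\nu_0$. The martingale terms in (8) and (15) contribute at most $n^\delta\nu_0$. The remainders and the discretization error contribute at most $C(n^\delta\nu_0^2+n^{8\delta}\nu_0^3)\log n$. Since $\sum\beta_k\nu_k^\circ\le2\delta\log n+1$, Gronwall's inequality gives

$$\Xi_k\le n^{C\delta}\nu_0\le n^{-\gamma/2},\qquad\sigma\le k\le\sigma_1,$$

provided that $\delta$ is small. In particular, $\sigma_1<\sigma'$, and $w_k\to(\hat x^*,y^*)$ uniformly on this range.

By Lemma 6, replacing $\Gamma_k$ by $\Gamma_k^\circ$ before $\sigma_1$ changes (17) by a martingale with quadratic variation at most $n^{\delta-\gamma}\log^Cn$. By (16), the part of the sum after $\sigma_1$ has quadratic variation at most

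$$\frac{\beta\log^Cn}{\nu_0^3\rho_{\sigma_1}}\le n^{-\delta}\log^Cn.$$

Both martingales tend to zero in probability. Hence

$$\Theta_{\sigma'}=\Theta_\sigma+\sum_{k=\sigma}^{\sigma_1-1}D_k+O(\rho')+o(1),\qquad D_k=\beta_k\mathrm{Re}(\Gamma_k^\circ d_{k+1}).\tag{18}$$

*Step 4: Equidistribution.* During the first $c/\nu_0$ units of fast time, $\rho^\circ\asymp\rho_\sigma$ and $\nu^\circ\asymp\nu_0$. So Lemma 6 and (12) give

$$\sum_k\beta_k^2|\Gamma_k^\circ|^2\ge n^\delta\log^{-C}n\to\infty,\qquad\max_k\beta_k|\Gamma_k^\circ|\to0,\qquad\max_k\left|\frac{\Gamma^\circ_{k+1}}{\Gamma_k^\circ}-1\right|\to0.\tag{19}$$

At the exit, $\varphi=\nabla_yz$ maps $R^q$ onto $\mathbb C$. Put

$$q_k=\beta_k^2\,\mathrm{Re}(\Gamma_k^\circ\varphi)\,\Sigma(x^*,y^*)\,\mathrm{Re}(\Gamma_k^\circ\varphi)^T\asymp\beta_k^2|\Gamma_k^\circ|^2.$$

Fix $K>0$, and let $j$ be the last index with $\sum_{k=j}^{\sigma_1-1}q_k\ge K$. It is $\mathcal F_\sigma$-measurable, hence a stopping time, and this sum tends to $K$.

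We have $d_{k+1}=\varphi v_{1,k+1}+o(1)$. Apply A4 to $\sum_{k=j}^{\sigma_1-1}D_k^2$. By (19), the matrix weights have bounded sum, while their maximum and total variation tend to zero. So the martingale, small and telescoping terms of A4 all vanish in probability. Therefore

$$\sum_{k=j}^{\sigma_1-1}D_k^2\to K\quad\text{in probability}.$$

This sum is also bounded by $CK$.

We finish with McLeish's product argument [12]. For an integer $l\ne0$, the product $\Pi_l=\prod_{k=j}^{\sigma_1-1}(1+ilD_k)$ is bounded and has conditional mean one given $\mathcal F_j$. Moreover,

$$\exp\Big(il\sum_{k=j}^{\sigma_1-1}D_k\Big)-e^{-l^2K/2}\,\Pi_l\to0\quad\text{in }L^1.$$

Conditioning on $\mathcal F_j$ gives

$$\limsup_{n\to\infty}\Big|E\exp\Big(il\Big(\Theta_\sigma+\sum_{k=\sigma}^{\sigma_1-1}D_k\Big)\Big)\Big|\le e^{-l^2K/2}.$$

Since $K$ is arbitrary, the main term of (18) is asymptotically uniform modulo $2\pi$.

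At $\sigma'$, we have $\hat x\to\hat x^*$ and $\rho\to\rho'$, so $\Theta-\Theta_0\to0$. By Lemma 1(i), every limit of $y_{\sigma'}$ has its backward frozen orbit near $y^*$, and so lies in $W$. Criterion (∗) therefore applies. Lemma 1(i) then carries the iterates to the sink in bounded fast time. ∎

### D. Proofs of the Main Results

*Proof of Theorem 1(ii):* Suppose first that $Z$ has at most one jump. If the assertion failed, there would be indices $n\to\infty$ and $\mathcal F_n$-events of positive probability on which $s_n\to s$ uniformly and the conditional probability is below $P(Z)-h$. Condition on these events. Lemma 1 before the jump, Lemma 4 at the jump, and Lemma 1(ii) after it give a contradiction.

For several jumps, cut $Z$ between its first two jumps and use induction. Apply the one-jump result with a tolerance smaller than the radius required for the remaining itinerary, and multiply the conditional probabilities. ∎

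*Proof of Theorem 2:* (i) Consider the pairs of rational balls $(O,O')$ with the following property. For some $c>0$ and all large $n$, the conditional probability of visiting $O'$ after $n$ is at least $c$ on $\{s_n\in O\}$. By Lévy's zero-one law, w.p.1 infinitely many visits to $O$ imply infinitely many visits to $O'$. This holds simultaneously for all such pairs, since there are countably many.

If $s'$ is accessible from $s$, Theorem 1 supplies such a pair with $s\in O$ and with $O'$ an arbitrarily small ball containing $s'$. Hence $s\in L$ implies $s'\in L$.

(ii) By (i), $L$ meets $E_*$. By the Borel–Cantelli lemma, (6), and hence Lemma 1, holds w.p.1 for all large $n$. Choose a compact neighborhood $K$ of $E_*$ in $S$ whose forward orbit stays as close to $E_*$ as desired. Choose $T$ such that the reduced flow maps $K$ into its interior at time $T$.

At some large index, the iterates enter a thin tube $\{(x,\psi(x))\in K,\ \|y-\psi(x)\|\le r\}$. By Lemma 1(ii), they are in this tube again after slow time $T$, and stay close to $E_*$ in between. Repeating this argument proves the claim. ∎

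*Proof of Theorem 3:* By the Borel–Cantelli lemma, w.p.1 each neighborhood in the countable family of Lemma 3 contains only finitely many of the long stays described there.

Let $x$ be a simple limit point of $\{x_n\}$. By Lemma 1(i), the set $L_x=\{y:(x,y)\in L\}$ is non-empty, compact and invariant for the frozen ODE. It therefore contains an equilibrium or a periodic orbit $\Omega$.

Suppose that $\Omega$ is not a sink. Take a subsequence of iterates approaching $\{x\}\times\Omega$. After each of these visits, the iterates leave a fixed small neighborhood within slow time $o(1)$. By Lemma 1(i), the fast time this takes tends to infinity. A limit of the exit points therefore lies in $L_x$ and on the unstable manifold of $\Omega$, but not on $\Omega$. Its forward orbit converges to another equilibrium or periodic orbit in $L_x$.

There are finitely many of these and no cycles, so repeating the argument leads to a sink. Thus $L$ meets $S$, and Theorem 2(ii) applies. ∎
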